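\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{The Minimax Sample Complexity of Max-Min Grouped Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a max-min grouped bandit, $n$ arms are arranged in overlapping groups, and one seeks the group whose smallest mean is largest. The known worst-case upper and lower bounds differ by a factor of $\log n$. In this paper, we determine the minimax sample complexity up to a universal constant. If each arm lies in at most $m$ groups, then $\Theta\big(\frac{n}{\epsilon^2}\big(\log\log m+\log\frac1\delta\big)\big)$ pulls are necessary and sufficient to find an $\epsilon$-optimal group with probability $1-\delta$. The upper bound is attained in polynomial time, for groups of any size, and only needs the average overlap to be at most $m$. For $m\le n$, the lower bound holds even when no two groups share more than one arm. As a consequence, every polynomial-size DNF formula can be evaluated with $O(n\log\log n)$ noisy queries, and this is tight. We also show that the saving is special to two levels: for max-min-max objectives, the full $\log n$ factor is necessary.
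\end{abstract}

\section{Introduction}

The simplest way to select among $n$ noisy options is to estimate all of them. Reaching accuracy $\epsilon$ on every arm with probability $1-\delta$ takes $O\big(\frac{n}{\epsilon^2}\log\frac n\delta\big)$ pulls, and a basic question about any pure exploration problem is how much of this is needed. For best-arm identification, the classical answer is $\Theta\big(\frac{n}{\epsilon^2}\log\frac1\delta\big)$ \cite{EMM06,MT04}. For selecting the best $k\le n/2$ arms, it is $\Theta\big(\frac{n}{\epsilon^2}\log\frac k\delta\big)$ \cite{KS10,KTAS12}.

We answer this question for the max-min grouped bandits of Wang and Scarlett \cite{WS22}. Here the learner is given an arbitrary family of groups of arms, and a group is worth as much as its worst arm. Since the groups may overlap, the model contains several other problems:
\begin{itemize}
\item In robust optimization on a finite domain, each decision has a group consisting of the points to which an adversary can move it \cite{BSJC18}.
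\item When the means take two values, the task is to find a satisfied term of a monotone formula in disjunctive normal form (DNF) from noisy readings of its variables.
\end{itemize}
Wang and Scarlett gave a worst-case upper bound that scales with $n\log\frac n\delta$, and noted a lower bound that scales with $n\log\frac1\delta$. We show that neither is the general answer. The correct factor is $\log\frac{\log m}{\delta}$, where $m$ is the overlap parameter from their paper, namely the number of groups per arm.

\subsection{Related Work}

For disjoint groups, the problem is that of finding a maximin action in a game tree of depth two. This was studied with fixed confidence in \cite{GKK16,KK17}, and recently with a fixed budget in \cite{LNJ26}. Overlap is allowed in the structured setting of \cite{HASM17}, in pure exploration with bottleneck rewards \cite{DKC21}, and in \cite{WS22}. These works mainly seek gap-dependent bounds, and their non-asymptotic guarantees carry at least a factor $\log n$ in the worst case. The closest result to ours is \cite[Theorem 2]{WS22}, which bounds the simple regret of a variant of \textsc{StableOpt} \cite{BSJC18} after $T$ pulls by $O\big(\sqrt{n/T}\,(\sqrt{\log(n/\delta)}+\log\log T)\big)$.

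In the noisy query model of Feige et al.\ \cite{FRPU94}, every Boolean function of $n$ bits can be computed with $O(n\log n)$ queries. The OR function needs only $O(n)$, and the threshold-$k$ function with $2\le k\le n/2$ needs $\Theta(n\log k)$. Kenyon and King \cite{KK94} evaluated DNF formulas whose terms have at most $k$ literals with $O(n\log\frac k\delta)$ queries. Newman \cite{New09} obtained linear bounds for constant-depth formulas of linear size in his work on noisy broadcasts and decision trees. Gu, Li and Xu \cite{GLX25,GLX26} recently proved general lower bounds in terms of influence. We know of no published $o(n\log n)$ bound for polynomial-size DNF formulas of unrestricted width.

Our proofs use several existing ideas. The test of a single arm is a truncated form of Wald's sequential test \cite{Wald47}, with unequal error levels as in \cite{GLX25}. The outer recursion follows median elimination \cite{EMM06}. Our arm weights approximately solve a proportional fairness problem \cite{Kelly97}, whose optimality condition is a diagonal analogue of the Kiefer--Wolfowitz theorem \cite{KW60}, and we compute them by repeated doubling in the spirit of \cite{Cla95}. The lower bounds separate lightly and heavily sampled arms as in \cite{FRPU94}, and exchange two arms as in \cite{SJR17}. The main new idea is that one set of weights, fixed before a round of sampling, locates the errors of that round that matter, whichever groups survive later.

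\subsection{Contributions and Paper Structure}

\begin{itemize}
\item Section~\ref{sec:setup} gives the model and explains why ordinary elimination is insufficient.
\item Section~\ref{sec:be} presents Balanced Elimination, which finds a group above a given threshold.
\item Section~\ref{sec:opt} derives the upper bounds on sample complexity, simple regret and noisy DNF evaluation.
\item Section~\ref{sec:lower} gives matching lower bounds, and a larger lower bound for three levels.
\item Section~\ref{sec:disc} discusses consequences and limitations.
\end{itemize}
Complete proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

There are $n$ arms. Each pull of arm $j$ gives an independent reward from an unknown distribution with mean $\mu_j$. The learner knows a non-empty family $\Gc$ of non-empty sets of arms, called groups. We write
\[
v(G)=\min_{j\in G}\mu_j,\qquad v^*=\max_{G\in\Gc}v(G),\qquad r(G)=v^*-v(G).
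\]
An algorithm is \emph{$(\epsilon,\delta)$-PAC} for $\Gc$ if, on every instance, it stops almost surely and its output $\hat G$ satisfies $r(\hat G)\le\epsilon$ with probability at least $1-\delta$. The \emph{total size} of a family $\Hc$ is $\|\Hc\|=\sum_{G\in\Hc}|G|$, and $\Hc$ \emph{covers} the arms that lie in its groups. Logarithms without a base are natural.

\subsection{Assumptions}

\begin{assumption}\label{as:noise}
Each $\mu_j$ lies in $[0,1]$, and a reward $X$ of arm $j$ satisfies $\EE[e^{\lambda(X-\mu_j)}]\le e^{\lambda^2/2}$ for all real $\lambda$.
\end{assumption}

\begin{assumption}\label{as:overlap}
We have $\|\Gc\|\le mn$, where $m\ge1$.
\end{assumption}

Assumption~\ref{as:overlap} says that an average arm lies in at most $m$ groups. It always holds with $m=|\Gc|\le 2^n$. We do not assume that the best group is unique. Our bounds are stated in terms of
\[
\Lambda(m,\delta)=\log\frac{\log_2(2m)}{\delta}.
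\]

\subsection{Failure of Naive Approaches}

Uniform confidence intervals cost a factor of $\log n$. Running median elimination separately in each group avoids this union bound, but the cost then scales with $\|\Gc\|$, which can be $mn$.

One might instead test all arms cheaply, discard the groups in which a low arm is detected, and continue on the arms that remain covered. With $O(\epsilon^{-2}\log\log m)$ pulls per arm, a test errs with probability $1/\mathrm{polylog}(m)$. This causes two problems. First, a large optimal group will contain a false alarm. Second, the groups that wrongly survive may still cover almost every arm, so the next round is no cheaper. The algorithm must therefore decide which arms need stronger protection from false alarms, and which of the arms that looked fine should be tested again.

\subsection{Auxiliary Results}

We use the following test of a single arm. It has thresholds $a<b$ with $g=b-a\le1$, and error levels $\alpha,\beta\in(0,\frac12]$. Draw fresh rewards $X_1,X_2,\dots$ and let $S_t=\sum_{s\le t}\big(X_s-\frac{a+b}2\big)$. The arm \emph{passes} as soon as $S_t\ge g^{-1}\log\frac1\beta$. It is \emph{flagged} if it has not passed after $\big\lceil 8g^{-2}\log\frac1{\alpha\beta}\big\rceil$ pulls.

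\begin{lemma}[Sequential Test]\label{lem:test}
An arm with mean at most $a$ passes with probability at most $\beta$. An arm with mean at least $b$ is flagged with probability at most $\alpha$, and its number of pulls is stochastically dominated by $1+8g^{-2}\big(\log\frac1\beta+E\big)$, where $E$ is exponential with mean one.
\end{lemma}

Thus, lowering the false alarm level $\alpha$ is costly only on arms with mean below $b$.

\section{Balanced Elimination}\label{sec:be}

In this section a threshold $\theta$ is given. We want either to find a group with $v(G)\ge\theta-\epsilon$, or to conclude that $v^*<\theta$. The main step takes a family $\Hc$ that covers at most $N$ arms and has $\|\Hc\|\le mN$. It either finds such a group or reduces the total size to $N/2$.

\paragraph{Balancing.} The procedure $\textsc{Balance}(\Hc,x)$ uses no samples. It keeps a weight $w_G$ for each group, initially $|G|/m$, and gives each covered arm the weight
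\[
u_j=\sum_{G\in\Hc:\,j\in G}w_G .
\]
While some group has both $w_G<x^2|G|$ and $\sum_{j\in G}1/u_j>1$, it doubles the weight of one such group. At the end, a group is called \emph{saturated} if $w_G\ge x^2|G|$.

\begin{lemma}[Balancing]\label{lem:bal}
Suppose that $\Hc$ covers at most $N$ arms, $\|\Hc\|\le mN$, and $x\ge\max\{64,\log_2m\}$. Then the final weights satisfy $w_G\le2x^2|G|$ and $\sum_Gw_G\le2xN$. The saturated groups have total size at most $2N/x$, and every other group satisfies
\begin{equation}\label{eq:bal}
\sum_{j\in G}\frac1{u_j}\le1 .
\end{equation}
\end{lemma}

The saturated groups are deferred to the next call. For the others, \eqref{eq:bal} addresses both problems described in Section~\ref{sec:setup}. False alarm levels $\beta/u_j$ add up to at most $\beta$ in any group. Also, under \emph{any} distribution on the groups, at most $N/x$ arms $j$ are included with probability above $xu_j/N$. We can afford to test these arms again. A missed low arm that is not among them affects a share of at most $xu_j/N$ of the groups, so it suffices to keep the total weight of the missed low arms small.

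\paragraph{Sweeps.} Given $\theta$, $\epsilon$ and $x$, define
\[
x_i=2^ix,\qquad \theta_i=\theta-2^{-i-1}\epsilon,\qquad g_i=\theta_i-\theta_{i-1}=2^{-i-1}\epsilon .
\]
In particular, $\theta_{-1}=\theta-\epsilon$. The procedure $\textsc{Sweep}(S,s,i)$ tests each arm $j\in S$ with
\[
a=\theta_{i-1},\qquad b=\theta_i,\qquad \beta=x_i^{-11},\qquad \alpha=\beta/u_j,
\]
where $u_j$ comes from the latest call to \textsc{Balance}. It then deletes from $\Hc$ every group that contains a flagged arm. The sweep \emph{aborts} if $|S|>s$, or if its next pull would take it beyond $400\,s\,g_i^{-2}\log x_i$ pulls.

\begin{algorithm}[ht]
\caption{$\textsc{Reduce}(\Hc,N,\theta,\epsilon,x)$. If a sweep aborts, the empty family is returned.}\label{alg:reduce}
\begin{algorithmic}[1]
\State Set $\Dc=\emptyset$, and let $I\ge0$ be the least integer with $x_I^6\ge N$
\For{$i=I,I-1,\dots,0$}
  \State Run $\textsc{Balance}(\Hc,x_i)$ and move the saturated groups from $\Hc$ to $\Dc$
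  \If{$i\ge1$}
    \State Put each arm covered by $\Hc$ in a new set $S$ independently with probability $x_i^{-4}$
    \State $\textsc{Sweep}(S,Nx_i^{-3},i)$
  \Else
    \State $\textsc{Sweep}(S,N,0)$, where $S$ is the set of all arms covered by $\Hc$ \Comment{the full sweep}
  \EndIf
\EndFor
\While{$\|\Hc\|>N/4$}
  \State Set $W=\|\Hc\|$, and $D_j=\sum_{G\in\Hc:\,j\in G}|G|$ for each covered arm $j$
  \State $\textsc{Sweep}(S,N/x,0)$, where $S=\{j: D_j/W>xu_j/N\}$
  \If{$\|\Hc\|>W/2$}
    \State \Return a random group $G\in\Hc$, chosen with probability $|G|/\|\Hc\|$
  \EndIf
\EndWhile
\State \Return the family $\Hc\cup\Dc$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:reduce} combines these procedures. The levels $i\ge1$ cheaply remove groups with many low arms, after which the low arms have total weight at most $N\,\mathrm{poly}(x)$. The full sweep detects all but $O(N/x^3)$ of this weight. The final loop may run for about $\log_2m$ iterations, but each one tests at most $N/x$ arms. The weights are not recomputed after the full sweep, so they do not depend on which arms it missed.

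\begin{lemma}[One Reduction]\label{lem:reduce}
Suppose that Assumption~\ref{as:noise} and the conditions of Lemma~\ref{lem:bal} hold, and let $\epsilon\in(0,1]$. Algorithm~\ref{alg:reduce} always uses $O(N\epsilon^{-2}\log x)$ pulls, and returns either a group or a subfamily of total size at most $N/2$. Fix a group $G^\circ\in\Hc$ with $v(G^\circ)\ge\theta$, if there is one. With probability at least $1-32/x$, a returned group has value at least $\theta-\epsilon$, and a returned family contains $G^\circ$.
\end{lemma}

\emph{Balanced Elimination} starts from $\Hc_0=\Gc$. In phase $k=0,1,\dots$ it calls \textsc{Reduce} on $\Hc_k$ with
\[
N=2^{-k}n,\qquad x=2^{k+6}\,\delta^{-1}\log_2(2m).
\]
If a group is returned, it outputs that group. Otherwise the returned family becomes $\Hc_{k+1}$, and if this family is empty the output is \textsc{none}.

\begin{thm}[Upper Bound for a Given Threshold]\label{thm:thr}
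Under Assumptions~\ref{as:noise} and~\ref{as:overlap}, let $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$. Balanced Elimination always uses $O(n\epsilon^{-2}\Lambda(m,\delta))$ pulls. With probability at least $1-\delta$, either it outputs a group with $v(G)\ge\theta-\epsilon$, or it outputs \textsc{none} and $v^*<\theta$.
\end{thm}

Lemmas~\ref{lem:test}--\ref{lem:reduce} and Theorem~\ref{thm:thr} are proved in Appendix~\ref{app:be}.

\section{Finding a Near-Optimal Group}\label{sec:opt}

A search over thresholds, with accuracy improving geometrically, turns Theorem~\ref{thm:thr} into our main upper bound.

\begin{thm}[Minimax Upper Bound]\label{thm:ub}
There is a universal constant $C$ for which the following holds. Under Assumptions~\ref{as:noise} and~\ref{as:overlap}, for all $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$, there is an $(\epsilon,\delta)$-PAC algorithm that never uses more than
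\[
C\,\frac{n}{\epsilon^2}\,\log\frac{\log_2(2m)}{\delta}
\]
pulls. Its number of arithmetic operations is polynomial in $mn$, $1/\epsilon$ and $\log\frac1\delta$.
\end{thm}

The bound holds on every run, so it also gives a fixed-budget guarantee. Compared with \cite[Theorem 2]{WS22}, the next result replaces $\log n$ by $\log\log m$ and has no $\log\log T$ term.

\begin{corollary}[Simple Regret]\label{cor:regret}
Given a budget $T$ and $\delta\in(0,\frac12]$, one can use at most $T$ pulls to output a group satisfying $r(\hat G)\le\sqrt{Cn\Lambda(m,\delta)/T}$ with probability at least $1-\delta$.
\end{corollary}

In the noisy query model, each query returns an input bit, flipped independently with a known probability $\eta\in(0,\frac12)$.

\begin{corollary}[Noisy DNF Evaluation]\label{cor:dnf}
A DNF formula on $n$ variables with at most $mn$ occurrences of literals can be evaluated with error probability at most $\delta\le\frac12$ using $O\big(n(1-2\eta)^{-2}\Lambda(m,\delta)\big)$ noisy queries. For fixed $\eta$ and $\delta$, a formula with polynomially many terms therefore needs only $O(n\log\log n)$ queries.
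\end{corollary}

The formula need not be monotone, and its terms may have any width. The proofs are in Appendix~\ref{app:opt}.

\section{Algorithm-Independent Lower Bounds}\label{sec:lower}

\subsection{Preliminaries}

All of our hard instances have Bernoulli rewards. Each arm is either \emph{high}, with mean $\frac12+\epsilon$, or \emph{low}, with mean $\frac12-\epsilon$, where $\epsilon\in(0,\frac12)$. Such arms are also noisy bits with $\eta=\frac12-\epsilon$. We call a group \emph{good} if its value is $\frac12+\epsilon$. When a good group exists, only good groups are $\epsilon$-optimal. Define
\[
\chi=\log\Big(1+\frac{16\epsilon^2}{1-4\epsilon^2}\Big),
\]
and note that $\chi\le22\epsilon^2$ when $\epsilon\le\frac14$.

\subsection{Statement of Results}

\begin{thm}[Minimax Lower Bound]\label{thm:lb}
There is a universal constant $c>0$ for which the following holds. Let $n\ge2$, $1\le m\le2^n$, $\epsilon\in(0,\frac14]$ and $\delta\in(0,\frac18]$. There is a family on $n$ arms, with each arm in at most $m$ groups, such that every $(\epsilon,\delta)$-PAC algorithm uses at least
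\[
c\,\frac{n}{\epsilon^2}\,\log\frac{\log_2(2m)}{\delta}
\]
pulls in expectation on some Bernoulli instance. If $m\le n$, the family can be chosen so that any two groups share at most one arm.
\end{thm}

The proof is in Appendix~\ref{app:lb}. We build instances in which a typical high arm lies in groups that each have a single low arm, with $\Theta(\log m)$ different low arms playing this role. Until these low arms have received about $\epsilon^{-2}\log\log m$ pulls, the learner cannot exclude that one of them is high. Nor can it tell which arms of the resulting group need checking.

\begin{corollary}[Tightness for DNF Formulas]\label{cor:dnflb}
For fixed $\eta\in(0,\frac12)$, there are monotone DNF formulas with $n$ variables and at most $n$ terms whose evaluation with error probability $\frac13$ needs $\Omega(n\log\log n)$ noisy queries in expectation on some input.
\end{corollary}

Our last result shows that one more level of alternation turns $\log\log m$ into $\log m$. In a \emph{three-level problem}, each group $G$ is a set of pairs of arms, and
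\[
v(G)=\min_{\{j,j'\}\in G}\max\{\mu_j,\mu_{j'}\}.
\]

\begin{thm}[Lower Bound for Three Levels]\label{thm:three}
Let $m\ge32$ be an integer, let $n\ge32m^2$ be even, and let $\epsilon\in(0,\frac12)$. There is a three-level problem with $n$ arms and $m$ groups, in which each arm occurs once in each group, such that every $(\epsilon,\frac18)$-PAC algorithm uses at least $\frac{n}{16\chi}\log\frac m{16}$ pulls in expectation on some instance. The same bound holds for deciding, with error probability $\frac18$, whether a good group exists.
\end{thm}

The proof is in Appendix~\ref{app:three}.

\section{Discussion}\label{sec:disc}

\paragraph{The range of overlaps.} Theorems~\ref{thm:ub} and~\ref{thm:lb} match for all $1\le m\le2^n$. For bounded $m$, including disjoint groups of unequal sizes, the problem has the same minimax rate as best-arm identification. At constant confidence, uniform sampling can be minimax optimal only if there are $\exp(n^{\Omega(1)})$ groups.

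\paragraph{Robust optimization.} On a domain of $n$ points with arbitrary perturbation sets and no smoothness, there are at most $n$ groups. Hence $O\big(\frac n{\epsilon^2}\log\frac{\log n}\delta\big)$ samples suffice. This is tight: in the family of Appendix~\ref{app:lines}, give each arm a group containing it as its perturbation set. Every group is used, because each has a private arm.

\paragraph{VC dimension.} If $\Gc$ has VC dimension $d\ge1$, the Sauer--Shelah lemma gives $|\Gc|\le(n+1)^d$, so $\Lambda=O(\log d+\log\log n+\log\frac1\delta)$. The middle term cannot be dropped. A family whose groups pairwise share at most one arm has VC dimension at most two, and Theorem~\ref{thm:lb} applies to such families with $m=n$.

\paragraph{Two levels versus three.} Taking $m=\lfloor\sqrt{n/32}\rfloor$ in Theorem~\ref{thm:three} gives a monotone formula of depth three and size $O(n^{3/2})$ that needs $\Omega(n\log n)$ noisy queries. The worst-case noisy query complexity of polynomial-size formulas is therefore $\Theta(n)$ at depth one \cite{FRPU94}, $\Theta(n\log\log n)$ at depth two, and $\Theta(n\log n)$ at every greater depth.

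\paragraph{Limitations.} Our results concern the worst case over the means and over families with a given overlap. They do not give the instance-wise tight bounds that \cite{WS22} also asks for. The constants were chosen to keep the proofs short, and we make no claim about practical performance.

\section{Conclusion}

We have shown that overlap costs a factor of $\log\log m$ in max-min grouped bandits, that this rate is attained by an efficient algorithm, and that it does not extend to three levels. Two questions arise from these results:
\begin{itemize}
\item Can $\log n$ also be replaced by $\log\log m$ in the gap-dependent bound of \cite[Theorem 1]{WS22}?
\item Which families with large overlap admit the rate $\frac n{\epsilon^2}\log\frac1\delta$? Bounded VC dimension is not sufficient.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:thr} (Upper Bound for a Given Threshold)}\label{app:be}

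\subsection{Proof of Lemma~\ref{lem:test}}

Suppose that the mean is at most $a$. Then $\EE[e^{g(X-(a+b)/2)}]\le e^{-g^2/2+g^2/2}=1$, so $e^{gS_t}$ is a non-negative supermartingale starting at one. It reaches $1/\beta$ with probability at most $\beta$.

Suppose that the mean is at least $b$. Then $\EE[e^{-gS_t/2}]\le e^{-tg^2/4+tg^2/8}$. By Markov's inequality, the probability of not having passed after $t$ pulls is at most
\[
\PP\big[S_t<g^{-1}\log\tfrac1\beta\big]\le\beta^{-1/2}e^{-tg^2/8}\le\beta^{-1}e^{-tg^2/8}.
\]
At the truncation time this is at most $\alpha$. For real $s\ge1$, taking $t=\lfloor s\rfloor$ shows that more than $s$ pulls are used with probability at most $\beta^{-1}e^{-(s-1)g^2/8}$. This is the stated domination. \qed

\subsection{Proof of Lemma~\ref{lem:bal}}

A weight is doubled only while it is below $x^2|G|$. Hence $w_G\le2x^2|G|$, each group is doubled at most $\log_2(2mx^2)$ times, and each $u_j$ grows by a factor of at most $2mx^2$. The potential $\Phi=\sum_j\log_2u_j$, summed over the covered arms, therefore grows by at most $N\log_2(2mx^2)$ in total.

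Doubling $w_G$ adds $w_G$ to the total group weight. Since $w_G\le u_j$ for $j\in G$, and $\log_2(1+z)\ge z$ on $[0,1]$, it increases $\Phi$ by
\[
\sum_{j\in G}\log_2\Big(1+\frac{w_G}{u_j}\Big)\ge w_G\sum_{j\in G}\frac1{u_j}>w_G .
\]
The initial total is $\|\Hc\|/m\le N$, so at the end
\[
\sum_Gw_G\le N+N\log_2(2mx^2)\le N(2+x+2\log_2x)\le2xN .
\]
A saturated group has $|G|\le w_G/x^2$, so these groups have total size at most $2N/x$. The stopping rule gives \eqref{eq:bal} for the other groups. \qed

\subsection{The Cost of a Sweep}

Let $Z_i=\{j:\mu_j<\theta_i\}$, so that $Z_{-1}\subseteq Z_0\subseteq Z_1\subseteq\cdots$. Every tested arm lies in an unsaturated group, and so has $u_j\ge1$ by \eqref{eq:bal}. In particular, the error levels used in a sweep are admissible.

\begin{lemma}\label{lem:cost}
Suppose that $|S|\le s$, that $s\ge Nx_i^{-3}$, and that $\sum_{j\in S\cap Z_i}u_j\le4Nx_i^7$. Then, given the past, $\textsc{Sweep}(S,s,i)$ aborts with probability at most $x_i^{-2}$.
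\end{lemma}

\begin{proof}
We may assume that $S\neq\emptyset$, so $s\ge1$. Write $y=x_i$ and $g=g_i$, and let all the tests run to completion. An arm in $Z_i$ uses at most $1+8g^{-2}(22\log y+\log u_j)$ pulls. We have
\[
\log u_j\le10\log y+u_jy^{-10},\qquad \sum_{j\in S\cap Z_i}u_jy^{-10}\le4Ny^{-3}\le4s .
\]
By Lemma~\ref{lem:test}, the pull counts of the other arms are dominated by $1+8g^{-2}(11\log y+E_j)$, where the $E_j$ are independent exponentials. Since $\EE[e^{E_j/2}]=2$,
\[
\PP\Big[\sum_jE_j>2s+4\log y\Big]\le2^se^{-s}y^{-2}\le y^{-2}.
\]
Outside this event, the total number of pulls is at most
\[
s+8g^{-2}(32s\log y+6s+4\log y)\le400\,s\,g^{-2}\log y,
\]
where we used $s\ge1$, $g\le1$ and $\log y\ge4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}

\paragraph{Step 1 (Bounds that hold on every run).} By Lemma~\ref{lem:bal}, $\|\Dc\|\le\sum_{i\ge0}2N/x_i=4N/x\le N/4$. A returned family therefore has total size at most $N/2$.

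Each iteration of the final loop either returns or at least halves $\|\Hc\|$. There are thus at most $\log_2m+3\le2x$ iterations. By the abort rule, the full sweep and the final loop together use at most
\[
1600\,\epsilon^{-2}\Big(N+2x\cdot\frac Nx\Big)\log x
\]
pulls. Level $i\ge1$ uses at most $1600N\epsilon^{-2}4^ix_i^{-3}\log x_i\le1600N\epsilon^{-2}x_i^{-1}\log x_i$ pulls, and these terms sum to $O(N\epsilon^{-2})$. This proves the bound on the number of pulls.

In the remaining steps we analyze the algorithm with aborts switched off, and we count any sweep that would have aborted as a failure. The two versions agree when there is no such sweep.

\paragraph{Step 2 (The group $G^\circ$ is kept).} Every arm of $G^\circ$ has mean at least $\theta>\theta_i$. If $G^\circ\in\Hc$ during a sweep with index $i$, then Lemma~\ref{lem:test} and \eqref{eq:bal} show that it is deleted with conditional probability at most
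\[
\sum_{j\in G^\circ}\frac{x_i^{-11}}{u_j}\le x_i^{-11}.
\]
Groups in $\Dc$ are never deleted. The total probability of losing $G^\circ$ is at most $\sum_{i\ge0}x_i^{-11}+2x\cdot x^{-11}\le1/x$.

\paragraph{Step 3 (The low arms have small weight).} Let $\Ec_i$ be the event that, at the start of level $i$,
\begin{equation}\label{eq:sparse}
\sum_{G\in\Hc}|G|\,\big(|G\cap Z_i|-x_i^6\big)_+\le N .
\end{equation}
The event $\Ec_I$ always holds, since $|G|\le N\le x_I^6$.

Fix $i\ge1$ and condition on the history before $S$ is drawn at level $i$. Put $\kappa=2x_i^4$ and $K=x_{i-1}^6=x_i^6/64$. The covered arms of $Z_{i-1}$ are independently selected and flagged, each with probability at least $1/\kappa$. A group containing $z$ of them survives with probability at most $e^{-z/\kappa}$. Since $x_i\ge128$,
\[
(z-K)_+\,e^{-z/\kappa}\le\kappa e^{-K/\kappa}=2x_i^4e^{-x_i^2/128}\le2x_i^4e^{-x_i}.
\]
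Also $\|\Hc\|\le mN\le2^xN\le e^{x_i/2}N$. The left side of \eqref{eq:sparse} for level $i-1$ thus has expectation at most $2x_i^4e^{-x_i/2}N\le N/x_i$. By Markov's inequality, $\Ec_{i-1}$ fails with probability at most $1/x_i$. Summing over $i\ge1$, all of the events $\Ec_i$ hold with probability at least $1-1/x$.

On $\Ec_i$, Lemma~\ref{lem:bal} shows that the weights computed at level $i$ satisfy
\begin{equation}\label{eq:lowweight}
\sum_{j\in Z_i}u_j=\sum_Gw_G|G\cap Z_i|\le x_i^6\cdot2x_iN+2x_i^2\cdot N\le4Nx_i^7 .
\end{equation}
Here $G$ ranges over the family given to \textsc{Balance}, and $u_j=0$ for arms that it does not cover.

\paragraph{Step 4 (No sweep aborts).} At level $i\ge1$, Markov's inequality gives $\PP[|S|>Nx_i^{-3}]\le1/x_i$, and these probabilities sum to at most $1/x$. The full sweep has $|S|\le N$. In the final loop, every group of $\Hc$ satisfies \eqref{eq:bal}, so
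\[
\sum_j\frac{D_j}{u_j}=\sum_{G\in\Hc}|G|\sum_{j\in G}\frac1{u_j}\le W .
\]
Each arm of $S$ contributes more than $xW/N$ to this sum, so $|S|\le N/x$.

Whenever $\Ec_i$ and the size bound hold at the start of a sweep with index $i$, Lemma~\ref{lem:cost} applies by \eqref{eq:lowweight}. The probability that some such sweep exceeds its allowance is at most $\sum_{i\ge0}x_i^{-2}+2x\cdot x^{-2}\le3/x$.

\paragraph{Step 5 (A returned group has high value).} Let $M$ be the set of arms of $Z_{-1}$ that are tested in the full sweep and pass. The weights and the event $\Ec_0$ are determined before this sweep. On $\Ec_0$, Lemma~\ref{lem:test} and \eqref{eq:lowweight} bound the conditional expectation of $\sum_{j\in M}u_j$ by $x^{-11}\cdot4Nx^7$. Hence, except with probability $1/x$, the event $\Ec_0$ implies
\begin{equation}\label{eq:missed}
\sum_{j\in M}u_j\le4Nx^{-3}.
\end{equation}

Condition on a history that satisfies \eqref{eq:missed} and reaches an iteration of the final loop. Call a group \emph{bad} if $v(G)<\theta-\epsilon$, that is, if it meets $Z_{-1}$. Every bad group of $\Hc$ survived the full sweep, so it meets $M$. The groups that meet $M\setminus S$ have total size at most
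\[
\sum_{j\in M\setminus S}D_j\le\frac{xW}{N}\sum_{j\in M}u_j\le\frac{4W}{x^2},
\]
where $D_j=0$ for arms that are no longer covered. Every other bad group meets $M\cap S$, and survives the current sweep with probability at most $x^{-11}$. The bad survivors therefore have expected total size at most $5W/x^2$.

A group is returned only when the survivors have total size above $W/2$, and it is then chosen in proportion to its size. So this iteration returns a bad group with probability at most $10/x^2$. The sum over all iterations is at most $20/x$.

The failure probabilities in Steps 2--5 add up to at most $(1+1+4+21)/x\le32/x$. \qed

\subsection{Completing the Proof}

For $k\ge1$, Lemma~\ref{lem:reduce} gives $\|\Hc_k\|\le2^{-k}n$ on every run. Thus $\Hc_k$ covers at most $2^{-k}n$ arms, each call meets the conditions of the lemma, and there are at most $\log_2n+1$ phases. The total number of pulls is
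\[
\sum_{k\ge0}O\big(2^{-k}n\epsilon^{-2}(k+1+\Lambda(m,\delta))\big)=O\big(n\epsilon^{-2}\Lambda(m,\delta)\big),
\]
since $\Lambda(m,\delta)\ge\log2$. If $v^*\ge\theta$, take $G^\circ$ to be a fixed optimal group. Given that the earlier phases succeeded, phase $k$ fails with probability at most $2^{-k-1}\delta$. If no phase fails, an output group has value at least $\theta-\epsilon$. If in addition $v^*\ge\theta$, every $\Hc_k$ contains $G^\circ$, so the output is not \textsc{none}. \qed

\section{Proof of Theorem~\ref{thm:ub} (Minimax Upper Bound) and Its Corollaries}\label{app:opt}

We maintain a group $\hat G$ and numbers $a,h$, with the invariant
\[
a\le v(\hat G)\le v^*\le a+h .
\]
Initially $a=0$, $h=1$, and $\hat G$ is arbitrary. While $h>\epsilon$, run Balanced Elimination with threshold $a+2h/3$, accuracy $h/3$, and error probability $\delta\epsilon/(3h)$. If it outputs a group, make that group $\hat G$ and increase $a$ by $h/3$. In either case, replace $h$ by $2h/3$.

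By Theorem~\ref{thm:thr}, a successful call preserves the invariant. The values of $h$ used in the calls exceed $\epsilon$ and form a geometric sequence with ratio $2/3$. Hence $\sum_h\epsilon/h\le3$, and all calls succeed with probability at least $1-\delta$. In that case the final group has $r(\hat G)\le\epsilon$. On every run, the number of pulls is
\[
\sum_hO\Big(\frac n{h^2}\Big(\Lambda(m,\delta)+\log\frac{3h}\epsilon\Big)\Big)=O\Big(\frac n{\epsilon^2}\Lambda(m,\delta)\Big).
\]
There are $O(\log\frac2\epsilon)$ calls, each with $O(\log 2n)$ phases of $O(\log 2n)$ levels. Each call to \textsc{Balance} makes at most $|\Gc|\log_2(2mx_i^2)$ doublings, and each final loop has $O(\log2m)$ iterations. Apart from the pulls, a doubling or an iteration takes $O(\|\Gc\|)$ operations. This proves Theorem~\ref{thm:ub}. \qed

\paragraph{Proof of Corollary~\ref{cor:regret}.} Apply Theorem~\ref{thm:ub} with $\epsilon=\sqrt{Cn\Lambda(m,\delta)/T}$. If this exceeds one, any group will do. \qed

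\paragraph{Proof of Corollary~\ref{cor:dnf}.} Make an arm for each of the $2n$ literals and a group for each term. A pull is a noisy query, complemented if the literal is negated. True literals have mean $1-\eta$ and false literals have mean $\eta$. Apply Theorem~\ref{thm:thr} with $\theta=1-\eta$ and $\epsilon=\frac12-\eta$. A group of value at least $\theta-\epsilon=\frac12$ is a satisfied term, and $v^*<\theta$ means that no term is satisfied. \qed

\section{Proof of Theorem~\ref{thm:lb} (Minimax Lower Bound)}\label{app:lb}

\subsection{An Auxiliary Lemma}\label{app:aux}

We identify an instance with its set $Z$ of low arms, and write $\PP_Z$ and $\EE_Z$ for a run on it. We regard the reward sequences of all arms, and the algorithm's random seed, as drawn in advance. Fix an integer $t\ge0$. An arm becomes \emph{heavy} at the moment the algorithm requests its $(t+1)$-th reward.

For $A\subseteq Z$, let $L_A$ be the likelihood ratio of high against low for the first $t$ rewards of all arms in $A$. Under $\PP_Z$, these variables are independent for disjoint sets, and direct calculation gives
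\[
\EE_Z[L_A]=1,\qquad \EE_Z[L_A^2]=e^{|A|t\chi}.
\]
If an event $F$ depends on the arms of $A$ only through their first $t$ rewards, then
\begin{equation}\label{eq:com}
\PP_{Z\setminus A}[F]=\EE_Z[L_A\one_F].
\end{equation}

\begin{lemma}\label{lem:hide}
Let $\rho\ge1$, and let $V$ be a set of arms of which each group contains at most $|V|/200$. Consider a random instance $Y$, random arms $J,J'\in V$, and an event $\Ec$ determined by them with $\PP[\Ec]\ge\frac78$. Let $Q$ be a distribution on instances, and let $\Nc(Z,j')\subseteq Z$ be given for each instance $Z$ and each $j'\in V$. Suppose that the following hold.
\begin{enumerate}
\item[(a)] $Y$ has exactly one good group, $J$ and $J'$ are distinct arms of it, and $(Y,J,J')$ has the same law as $(Y,J',J)$.
\item[(b)] For all $Z,j,j'$,
\[
\PP\big[\Ec,\ Y\cup\{J\}=Z,\ J=j,\ J'=j'\big]\le\frac{Q(Z)}{\rho|V|}\,\one\{j\in\Nc(Z,j')\}.
\]
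\item[(c)] For all $j'\in V$, $\EE_{Z\sim Q}\big[|\Nc(Z,j')|^2\big]\le4\rho^2$.
\end{enumerate}
Then every $(\epsilon,\frac18)$-PAC algorithm uses at least $\frac{|V|\log\rho}{200\chi}$ pulls in expectation when $Z\sim Q$.
\end{lemma}

\begin{proof}
Take $t=\lfloor\chi^{-1}\log\rho\rfloor$. Let $H_{j'}$ be the event that $j'$ becomes heavy or belongs to the output group. Let $F_{j,j'}$ be the event that one of these two things happens while $j$ is not yet heavy. Then $F_{j,j'}\subseteq H_{j'}$, and $F_{j,j'}$ depends on arm $j$ only through its first $t$ rewards.

Run the algorithm on $Y$. If it outputs the good group, then $F_{J,J'}$ or $F_{J',J}$ occurs: either one of the two arms becomes heavy first, or neither becomes heavy and both are output. By (a), $\PP[F_{J,J'}]\ge\frac7{16}$, so $\PP[F_{J,J'}\cap\Ec]\ge\frac5{16}$. Since $J\notin Y$, condition (b) and \eqref{eq:com} give
\[
\frac5{16}\le\frac1{|V|}\sum_{j'\in V}\EE_{Z\sim Q}\,\EE_Z\Big[\one_{H_{j'}}\cdot\frac1\rho\sum_{j\in\Nc(Z,j')}L_{\{j\}}\Big].
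\]
Write $R=|\Nc(Z,j')|$. By (c), we have $\EE[R]\le2\rho$. Since $e^{t\chi}\le\rho$, the second factor inside the brackets has second moment at most $\rho^{-2}\EE[R^2+Re^{t\chi}]\le6$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:heavy}
\frac1{|V|}\sum_{j'\in V}\EE_{Z\sim Q}\,\PP_Z[H_{j'}]\ge\frac{(5/16)^2}{6}>\frac1{100}.
\end{equation}
The output contains at most $|V|/200$ arms of $V$. So at least $|V|/200$ arms become heavy in expectation, and each is pulled at least $t+1\ge\chi^{-1}\log\rho$ times.
\end{proof}

Since $\Lambda(m,\delta)=\log\log_2(2m)+\log\frac1\delta$, it suffices to prove a lower bound for each term, and to use the family that gives the larger one. For the first term we may assume that $m$ exceeds a large universal constant, as otherwise it is $O(\log\frac1\delta)$. Arms left over by a construction are made into singleton groups and kept low. We omit them from the notation.

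\subsection{The Confidence Term}

This is the standard argument for best-arm identification \cite{MT04}. We use \cite[Lemma 1]{KCG16}: for two Bernoulli instances with means in $(0,1)$ that differ only in arm $j$, and an algorithm that stops almost surely, the expected number of pulls of $j$ under the first instance, times the relative entropy of its two reward laws, is at least $\mathrm{kl}(p,p')$. Here $p$ and $p'$ are the two probabilities of any event determined by the run, and $\mathrm{kl}$ is the binary relative entropy.

Let all groups be singletons and all arms be low. At least $n/2$ arms are output with probability at most $\frac12$. If one of them is made high, it must be output with probability at least $1-\delta$. The relative entropy between the two reward laws is at most $\chi$, by Jensen's inequality. For $\delta\le\frac18$,
\[
\mathrm{kl}\big(\tfrac12,1-\delta\big)\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta .
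\]
Summing over these arms gives at least $\frac{n}{12\chi}\log\frac1\delta$ pulls in expectation.

\subsection{The Overlap Term for $m\le2^n$}

Let $k=\lfloor\frac1{400}\log_2m\rfloor\ge4$. Let $V$ consist of $\lfloor n/(2k)\rfloor\ge200$ disjoint blocks of $2k$ arms, so that $|V|\ge n/2$. The groups are all sets of $k+1$ arms within a block. Each arm lies in at most $4^k\le m$ groups, and each group has at most $|V|/200$ arms.

Under $Q$, a uniformly random set of $k$ arms is low in each block, independently across blocks. Draw $Z\sim Q$, a uniformly random low arm $J\in V$, and a uniformly random high arm $J'$ in the block of $J$. Put $Y=Z\setminus\{J\}$. This instance has exactly one good group, and given $Y$, the pair $(J,J')$ is a uniformly random ordered pair of its arms. So (a) holds.

Let $\Ec$ be the sure event, let $\rho=k/2$, and let $\Nc(Z,j')$ be the set of low arms in the block of $j'$. Each possible triple $(Z,j,j')$ has probability $Q(Z)\cdot\frac2{|V|}\cdot\frac1k$, which gives (b). Condition (c) holds because $|\Nc(Z,j')|=2\rho$ under $Q$. Lemma~\ref{lem:hide} gives the lower bound $\Omega(n\chi^{-1}\log\log m)$.

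\subsection{The Overlap Term with Intersections of Size One}\label{app:lines}

Let $m\le n$. By Bertrand's postulate there is a prime $q$ with $\sqrt{m/8}\le q\le\sqrt{m/2}$. Let $V$ consist of $\lfloor n/(2q^2)\rfloor$ disjoint copies of the plane $\mathbb F_q^2$, so that $n/4\le|V|\le n/2$. By a \emph{line} we mean a non-vertical line in one copy. There are $|V|$ lines, each line has $q$ points, each point is on $q$ lines, and two lines share at most one point.

Give each line $\ell$ a private arm $e_\ell$ outside $V$, and take the groups to be the sets $\ell\cup\{e_\ell\}$. Each arm lies in at most $q\le m$ groups. Each group has $q\le|V|/200$ arms in $V$ once $q\ge200$.

For $U\subseteq V$, define the instance
\[
Z(U)=U\cup\{e_\ell:\ell\cap U=\emptyset\},
\]
which has no good group. Define $p$ and $\rho$ by
\[
(1-p)^{q-1}=\frac1{8q},\qquad \rho=q(q-1)p(1-p)^{q-1}=\frac{(q-1)p}8 .
\]
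For large $q$ we have $p\le\frac12$. Then $-\log(1-p)\le2p$, so $\rho\ge\frac1{16}\log(8q)\ge1$. Let $Q$ be the law of $Z(U)$ when each point belongs to $U$ independently with probability $p$.

\paragraph{Condition (a).} Choose a uniformly random line $\ell$. Form $U'$ by including each point of $V\setminus\ell$ independently with probability $p$, and put $Y=Z(U')\setminus\{e_\ell\}$. The only good group of $Y$ is $\ell\cup\{e_\ell\}$. Let $(J,J')$ be a uniformly random ordered pair of distinct points of $\ell$. Then (a) holds.

\paragraph{Condition (b).} Let $\Ec$ be the event that every line through $J$ other than $\ell$ meets $U'$. Each such line has $q-1$ points off $\ell$, so $\Ec$ fails with probability at most $q(1-p)^{q-1}=\frac18$. On $\Ec$ we have $Y\cup\{J\}=Z(U'\cup\{J\})$. Define
\[
\Nc(Z(U),j')=\{j\neq j':\text{some line through $j'$ meets $U$ exactly in }\{j\}\}.
\]
For $Z=Z(U)$, the event in (b) requires that $\ell$ is the line through $j$ and $j'$, that $\ell\cap U=\{j\}$, and that $U'=U\setminus\{j\}$. In particular it requires $j\in\Nc(Z(U),j')$, and its probability is at most
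\[
\frac1{|V|}\cdot\frac1{q(q-1)}\cdot\frac{Q(Z(U))}{p(1-p)^{q-1}}=\frac{Q(Z(U))}{\rho|V|}.
\]
For instances not of the form $Z(U)$, the event has probability zero.

\paragraph{Condition (c).} If $j'\in U$, then $\Nc(Z(U),j')$ is empty. The $q$ lines through $j'$ are otherwise disjoint, so given $j'\notin U$, the size of this set is binomial with mean $q(q-1)p(1-p)^{q-2}=\rho/(1-p)$. Hence
\[
\EE\big[|\Nc(Z(U),j')|^2\big]\le\frac{\rho^2}{1-p}+\rho\le3\rho^2 .
\]

Lemma~\ref{lem:hide} again gives $\Omega(n\chi^{-1}\log\log m)$. Since $\chi\le22\epsilon^2$, this completes the proof of Theorem~\ref{thm:lb}. \qed

\subsection{Proof of Corollary~\ref{cor:dnflb}}

Take the family of Appendix~\ref{app:lines} with $m=n$ and $\epsilon=\frac12-\eta$. It has at most $n$ groups. The DNF formula with these terms is true exactly when there is a good group. A majority vote over a constant number of runs reduces the error probability of an evaluation algorithm to $\frac1{200}$.

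Repeat the proof of Lemma~\ref{lem:hide}, replacing ``$j'$ belongs to the output group'' by ``the output is \emph{true}''. The derivation of \eqref{eq:heavy} is unchanged. No instance in the support of $Q$ has a good group, so under $Q$ the output is \emph{true} with probability at most $\frac1{200}$. Hence at least $|V|/200$ arms become heavy in expectation, as before. \qed

\section{Proof of Theorem~\ref{thm:three} (Lower Bound for Three Levels)}\label{app:three}

Let $q=n/2\ge16m^2$, and index the arms by $\mathbb Z_q\times\{1,2\}$. For $i=1,\dots,m$, group $i$ consists of the pairs $\{(a,1),(a+i,2)\}$ with $a\in\mathbb Z_q$. A group is good exactly when none of its pairs has two low arms. We use the notation of Appendix~\ref{app:aux} with $t=\big\lfloor\frac1{2\chi}\log\frac m{16}\big\rfloor$, so that $e^{2t\chi}\le m/16$.

Draw $a_1,\dots,a_m$ independently and uniformly from $\mathbb Z_q$, and put
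\[
A_i=\{(a_i,1),(a_i+i,2)\},\qquad Z=\bigcup_sA_s,\qquad Y_i=\bigcup_{s\ne i}A_s .
\]
The instance $Z$ has no good group. Let $\Ec$ be the event that the sets $A_s$ are pairwise disjoint. Let $\Ec_i$ be the event that $\Ec$ holds and that $a_s+i\ne a_{s'}+s'$ for all $s\ne s'$. This excludes at most $2m^2$ coincidences of probability $1/q$ each, so $\PP[\Ec_i]\ge\frac78$. On $\Ec_i$, we have $Y_i=Z\setminus A_i$, and group $i$ is the only good group of $Y_i$.

Let $T$ be the algorithm's largest expected number of pulls over instances with high and low arms. Let $O_i$ be the event that it outputs group $i$, or, for the decision problem, that it answers that a good group exists. Run the algorithm on $Y_i$. This run is independent of $a_i$, and each arm belongs to $A_i$ with probability $1/q$. So some arm of $A_i$ becomes heavy with probability at most $\frac{T}{q(t+1)}$. It follows that
\[
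\frac34-\frac T{q(t+1)}\le\PP\big[\Ec_i,\ O_i,\ \text{no arm of $A_i$ becomes heavy}\big]\le\EE\big[\one_{\Ec}\,\EE_Z[L_{A_i}\one_{O_i}]\big],
\]
where the last step uses \eqref{eq:com}. We now average over $i$, for fixed $a_1,\dots,a_m$ satisfying $\Ec$.

For identification, the events $O_i$ are disjoint, so
\[
\frac1m\sum_i\EE_Z[L_{A_i}\one_{O_i}]\le\frac1m\EE_Z\Big[\max_iL_{A_i}\Big]\le\frac1m\sqrt{me^{2t\chi}}\le\frac14 .
\]
For the decision problem, the events $O_i$ coincide and have probability at most $\frac18$ under $\PP_Z$. The average $\frac1m\sum_iL_{A_i}$ has mean one and variance at most $e^{2t\chi}/m\le\frac1{16}$. So the left side of the last display is at most $\frac18+\frac14$.

In both cases $\frac T{q(t+1)}\ge\frac38$, and therefore $T\ge\frac{n}{16\chi}\log\frac m{16}$. \qed

\end{document}
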